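# A polyhedral Frobenius theorem for counting, with lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral Frobenius theorem of Adjiashvili, Oertel and Weismantel describes which points have an integer pre-image in a polyhedron under a matrix $W\in\mathbb Z^{d\times n}$. We study how far it extends to the *number* of pre-images. Consider a polytope with sub-determinants at most $\Delta$, let the entries of $W$ be bounded by $\omega$, and put $\gamma=32n^{d+5}\omega^{d+1}\Delta^2$. We prove that at depth $t\ge\gamma$ inside the projection, the number of pre-images equals a periodic function times the volume of the fiber, up to a factor $e^{\pm\gamma/t}$. An explicit family shows that, for fixed $d$, this error term is optimal in $t$, $\Delta$ and $\omega$, and within a factor $O(n^3)$ in $n$.

For fixed $d$ we obtain an efficient reduction from approximating sums of a non-negative function $f(Wx)$ to counting in fibers and summing in dimension $d$. The reduction cannot be made exact unless $\mathrm{FP}=\#\mathrm P$. In contrast with optimization, the number of oracle calls of a deterministic reduction must also grow with the right-hand side. Both lower bounds hold for $d=1$ and totally unimodular data.

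## 1 Introduction

Many integer problems in high dimension depend non-linearly on only a few linear forms. Let $P=\{x\in\mathbb R^n\mid Ax\le b\}$ with $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, let $\mathcal F=P\cap\mathbb Z^n$, and let $W\in\mathbb Z^{d\times n}$. Throughout, $\Delta$ and $\omega$ are positive integers bounding the absolute values of the sub-determinants of $A$ and of the entries of $W$, respectively.

For fixed $d$, Adjiashvili, Oertel and Weismantel [1] reduce the optimization of $f(Wx)$ over $\mathcal F$ to two tasks: finding a point of $\mathcal F$ with a given image, and optimizing $f$ in dimension $d$. The number of oracle calls is polynomial in $n$, $\Delta$ and $\omega$, and does not depend on $b$. The reduction rests on their polyhedral Frobenius theorem. It says that, at polynomial distance from the boundary of $Q=WP$, the set $W\mathcal F$ is a union of affine lattices of polynomial determinant.

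Both results concern the existence of pre-images. We ask: *how much of them survives when pre-images are counted?* From now on $P$ is a polytope. We put

$$P_y=\{x\in P\mid Wx=y\},\qquad N(y)=|P_y\cap\mathbb Z^n|,$$

and for $f:\mathbb Z^d\to\mathbb Q_{\ge0}$ we consider the sum

$$Z(f)=\sum_{x\in\mathcal F}f(Wx)=\sum_{y\in Q\cap\mathbb Z^d}f(y)N(y).\tag{1}$$

The oracles of [1] have the following counterparts.

**Definition 1** (counting oracle, summation oracle).

- *Given $y\in\mathbb Z^d$, the counting oracle returns $N(y)$.*
- *Given a rational polytope $R\subset\mathbb R^d$ and an affine lattice $\Lambda\subseteq\mathbb Z^d$, the summation oracle returns $\sum_{y\in R\cap\Lambda}f(y)$.*

The reduction extends to (1) in an approximate form.

**Theorem 2.** *Let $d$ be fixed. There is a deterministic algorithm that, given $A,b,W,\Delta$, a rational $\varepsilon\in(0,1)$ and the two oracles for a non-negative $f$, computes $Z(f)$ up to a factor $e^{\pm\varepsilon}$. The number of oracle calls is polynomial in the input length, $\Delta$, $\omega$ and $1/\varepsilon$. The remaining work is polynomial in these quantities and in the length of the oracle answers.*

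Compared with [1], the answer is only approximate and the number of calls depends on the length of $b$. Neither loss can be avoided. This is so even when $\binom WA$ is totally unimodular, a case in which two oracle calls suffice for optimization [1, Remark 3].

**Theorem 3.** *The following hold for instances with $d=1$ and $\binom WA$ totally unimodular.*

*(a) There is a family of instances with $f\equiv1$ on which both oracles run in polynomial time, while computing $Z(f)$ is $\#\mathrm P$-hard under Turing reductions. Hence, unless $\mathrm{FP}=\#\mathrm P$, Theorem 2 holds neither with an exact answer nor with $\log(1/\varepsilon)$ in place of $1/\varepsilon$.*

*(b) Let $P=\{x\in\mathbb R^2\mid 1\le x_2\le x_1\le b_0\}$ and $W=(1,0)$. Every deterministic algorithm that approximates $Z(f)$ within a factor $2$ for all non-negative $f$ makes $\Omega(\log b_0/\log\log b_0)$ calls to the summation oracle in the worst case.*

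To prove Theorem 2 we cut $Q\cap\mathbb Z^d$ into few sets $R\cap\Lambda$ on which $N$ is almost constant. The natural approximation to $N(y)$ is the volume of the fiber. When $Q$ is full-dimensional, all fibers over its interior have dimension $\dim P-d$. We write $V(y)$ for the volume of $P_y$ in that dimension, a point having volume $1$. The volume alone does not suffice, even if every point has a pre-image.

**Example 4.** *Let $P=[0,2]\times[0,b_0]^2$ and $W=(1,2,2)$. For $2\le y\le 2b_0$, the volume $V(y)$ is proportional to $y-1$. However, $N(y)=y+1$ for even $y$, and $N(y)=(y+1)/2$ for odd $y$.*

For the classical Frobenius problem the counting statement is due to Schur (see [18, Section 3.15]).

**Theorem 5** (Schur). *Let $a_1,\dots,a_n$ be positive integers with greatest common divisor $1$. As $y\to\infty$, the number of $x\in\mathbb Z^n_{\ge0}$ with $\sum_i a_ix_i=y$ is asymptotic to $y^{n-1}/((n-1)!\,a_1\cdots a_n)$.*

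In higher dimension, bounds on the diagonal Frobenius number [2, 3, 10] guarantee that a pre-image exists. The function $N$ is piecewise quasi-polynomial [16], and it can be computed efficiently when the sub-determinants are small and there are only $n+O(1)$ inequalities [11]. Volume approximates the number of integer points in polytopes that contain a large ball [12]. Gaussian approximations apply under suitable non-degeneracy conditions [4], and totally unimodular polytopes are studied in [13].

In our setting a deep fiber need not be large in every direction. It may involve many binary variables, together with variables of every intermediate range. Its volume may then be very far from its number of integer points. Our main result says that the ratio of the two is nevertheless almost periodic. To our knowledge, no such estimate at polynomial depth was known.

Let $B(t)=[-t,t]^d$. As in [1], the points of depth at least $t$ form the inscribed polyhedron $Q_t=\{y\mid y+B(t)\subseteq Q\}$. We put

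$$\delta=(n\omega)^d\Delta,\qquad \gamma=32\,n^{d+5}\omega^{d+1}\Delta^2 .$$

**Theorem 6.** *Let $P$ be a polytope and let $d\ge1$ be arbitrary. There are a full-dimensional lattice $\Lambda\subseteq\mathbb Z^d$ with $\det\Lambda\le\delta$ and a $\Lambda$-periodic function $\sigma:\mathbb Z^d\to\mathbb R_{\ge0}$ such that*

$$e^{-\gamma/t}\,\sigma(y)V(y)\le N(y)\le e^{\gamma/t}\,\sigma(y)V(y)\tag{2}$$

*for all $t\ge\gamma$ and all $y\in Q_t\cap\mathbb Z^d$.*

In particular, within $Q_\gamma$ the set $W\mathcal F$ is the union of the cosets of $\Lambda$ on which $\sigma$ is positive. For polytopes this recovers the structure theorem of [1]. The next result shows that little room is left in (2).

**Theorem 7.** *Let $d,\Delta,\omega\ge1$ and $n\ge4(d+1)$, and put*

$$\gamma_0=\frac{n^{d+2}\omega^{d+1}\Delta^2}{32\,(4d+4)^{d+1}}.$$

*There are matrices $A$ and $W$ with these parameters that have the following property. For every positive integer $q$ there are an integral $b$ with $P$ bounded, a number $t\ge q$ and points $y,y'\in Q_t\cap q\mathbb Z^d$ such that*

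$$\frac{N(y)}{V(y)}\ \ge\ e^{\gamma_0/t}\,\frac{N(y')}{V(y')}\ >\ 0 .$$

**Remark 8.** *Suppose that, for these matrices, (2) holds with some $\Gamma$ in place of $\gamma$, for all $t\ge t_0$ and with $\det\Lambda\le D$. Here $\Gamma$, $t_0$ and the integer $D$ may be arbitrary, as long as they do not depend on $b$. Every such lattice contains $D!\,\mathbb Z^d$. Taking for $q$ a large multiple of $D!$ gives $\Gamma\ge\gamma_0/2$. Thus the rate $1/t$ and the exponents of $\Delta$ and $\omega$ are optimal, however large a period is allowed. We do not determine the optimal exponent of $n$, which for fixed $d$ lies between $d+2$ and $d+5$.*

Section 2 contains the proof of Theorem 6, and Section 3 the lower bounds. Theorem 2 is derived in Section 4.

## 2 A proof of Theorem 6

We never estimate the ratio $N(y)/V(y)$ itself. Instead we translate one fiber by an integer vector so that it overlaps another. We then show that, in each of the two fibers, the overlap takes almost the same share of the integer points as of the volume.

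We first fix some notation. We may assume that $P\neq\emptyset$, so that $A$ has rank $n$. Let $A_i$ be the $i$-th row of $A$, let $s(x)=b-Ax$ be the slack vector, and put $K=n\omega\Delta$. Then $\gamma=32n^4K\delta$.

We write $u\sqsubseteq v$ if $A_iu$ lies between $0$ and $A_iv$ for every $i$. A *conformal decomposition* of $u\in\mathbb R^n$ is an expression

$$u=\sum_{j=1}^r\lambda_jg_j,\qquad r\le n,\quad \lambda_j>0,\quad g_j\in\mathbb Z^n\setminus\{0\},$$

in which every $A_ig_j$ is zero or has the sign of $A_iu$. In particular, $A_iu=0$ implies $A_ig_j=0$. The first lemma collects standard consequences of Cramer's rule (compare [7]).

**Lemma 9.**

*(a) Every $u\in\mathbb R^n$ has a conformal decomposition with $\|Wg_j\|_\infty\le K$ for all $j$.*

*(b) Every $u\in\ker W$ has a conformal decomposition with $Wg_j=0$ and $\|Ag_j\|_\infty\le\delta$ for all $j$.*

*(c) Let $U$ be the kernel of a set of rows of $A$. If $WU=\mathbb R^d$, then $W(U\cap\mathbb Z^n)$ has index at most $\delta$ in $\mathbb Z^d$.*

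*Proof.* Consider an $n\times n$ matrix made of $e\le d$ rows of $W$ and $n-e$ rows of $A$. By Laplace expansion, its determinant is at most $\binom ne e!\,\omega^e\Delta\le\delta$ in absolute value.

The vectors $v$ for which every $A_iv$ is zero or has the sign of $A_iu$ form a pointed cone containing $u$. For (b), intersect this cone with $\ker W$. By Carathéodory's theorem, $u$ is a positive combination of at most $n$ extreme rays. Each ray is spanned by a vector $g$ of cofactors of $n-1$ independent rows of $A$ in case (a), and of $\binom WA$ in case (b). In case (a) we get $\|g\|_\infty\le\Delta$, so $\|Wg\|_\infty\le K$. In case (b) each $A_ig$ is, up to sign, a determinant of the kind just bounded.

For (c), take a basis of the rows that define $U$. Together with the rows of $W$ it is linearly independent, since $WU=\mathbb R^d$. Add further rows of $A$ to obtain a non-singular matrix $C=\binom W{A'}$. The homomorphism $\mathbb Z^d\to\mathbb Z^n/C\mathbb Z^n$, $y\mapsto(y,0)$, has its kernel inside $W(U\cap\mathbb Z^n)$. The index is therefore at most $|\det C|\le\delta$. □

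For a fiber $F=P_y$ and $a\in\mathbb R^m$, let $F(a)=\{x\in F\mid s(x)\ge a\}$. The next lemma treats the tightening of constraints that leave room to spare. It assumes nothing about the other constraints. Its proof applies the exchange argument of Cook, Gerards, Schrijver and Tardos [7] to an optimal transport plan. Comparing a transport potential with its translates is a device familiar from Caffarelli's work [6].

**Lemma 10.** *Let $F=P_y$ contain an integer point. Let $\mu$ and $\nu$ be the uniform probability measures on $F$ and on $F\cap\mathbb Z^n$. Let $a\in\mathbb R^m_{\ge0}$ vanish outside a set $I$ of rows, and let $D\ge2n\delta$. Suppose that some $p^*\in F$ satisfies $s_i(p^*)\ge a_i+D$ for all $i\in I$. Then $\mu(F(a))$ and $\nu(F(a))$ are positive, and*

$$\left|\ln\frac{\nu(F(a))}{\mu(F(a))}\right|\le\frac{2n^2\delta}{D}.$$

*Proof.* Equip $F$ with the metric given by the norm $\|u\|_A=\|Au\|_1$. We use Kantorovich–Rubinstein duality on this compact space [17, Chapter 5]. It provides a random pair $(z,x)$ with $z\sim\nu$ and $x\sim\mu$, and a $1$-Lipschitz function $\psi:F\to\mathbb R$, such that $\psi(x)-\psi(z)=\|x-z\|_A$ almost surely.

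For $p,q\in F$ write $p\preceq q$ if $\psi(q)-\psi(p)=\|q-p\|_A$. Thus $z\preceq x$ almost surely. The relation has two properties.

(i) *If $p\preceq r$, $Wu=0$ and $u\sqsubseteq r-p$, then $p+u\in F$ and $p\preceq p+u\preceq r$.* Indeed, each $A_i(p+u)$ lies between $A_ip$ and $A_ir$, so $p+u\in F$. Moreover $\|u\|_A+\|r-p-u\|_A=\psi(r)-\psi(p)$, so both Lipschitz inequalities are tight.

(ii) *If $p\preceq q\preceq r$, then $p\preceq r$ and $p\preceq p+r-q\preceq r$.* Indeed,
$$\|r-p\|_A\ge\psi(r)-\psi(p)=\|q-p\|_A+\|r-q\|_A .$$
The triangle inequality is thus tight in every row. Hence $p\preceq r$ and $r-q\sqsubseteq r-p$, and (i) applies.

Let $G=\mathbb Z^n\cap\ker W$. For $g\in G$ define the closed set
$$E_g=\{p\in F\mid p+g\in F,\ p\preceq p+g\}.$$
Applying (ii) to $z\preceq x\preceq x+g$ shows that $x\in E_g$ implies $z\in E_g$. Applying it to $z-g\preceq z\preceq x$ shows that $z\in E_g+g$ implies $x\in E_g+g$. Both $E_g$ and $E_g+g$ lie in $F$, and translation by $g$ preserves volume and integrality. Therefore
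$$\mu(E_g)\le\nu(E_g)=\nu(E_g+g)\le\mu(E_g+g)=\mu(E_g).$$
Equality holds throughout. As $G$ is countable, we have almost surely

$$z\in E_g\iff x\in E_g\qquad\text{for all }g\in G.\tag{3}$$

Fix a pair $z\preceq x$ satisfying (3), and suppose that $g\sqsubseteq x-z$ for some $g\in G\setminus\{0\}$. The set of $h\in G$ with $z\in E_h$ is finite and contains $0$. Choose such an $h$ with $\|h\|_A$ maximal. By (i) and (3),
$$z\preceq z+g\preceq x\preceq x+h .$$
Property (ii) for the last three points gives $z+g\preceq z+g+h$. Hence $z\in E_{g+h}$ and $\|g+h\|_A=\|g\|_A+\|h\|_A$. This contradicts the choice of $h$.

Consequently, almost surely all coefficients in a decomposition of $x-z$ as in Lemma 9(b) are less than $1$. Thus $\|s(x)-s(z)\|_\infty\le\rho$, where $\rho=n\delta$. Writing $\mathbf 1_I$ for the indicator vector of $I$, we obtain

$$\mu\big(F(a+\rho\mathbf 1_I)\big)\le\nu(F(a))\le\mu\big(F(a-\rho\mathbf 1_I)\big).\tag{4}$$

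Let $\theta=1-\rho/D\ge\frac12$. The homothety with center $p^*$ and ratio $\theta$ maps $F(a)$ into $F(a+\rho\mathbf 1_I)$. It also maps $F(a-\rho\mathbf 1_I)$ into $F(a)$. Since $\dim F\le n$, (4) yields
$$\theta^n\mu(F(a))\le\nu(F(a))\le\theta^{-n}\mu(F(a)).$$
Finally, $F(a)$ contains a neighborhood of $p^*$ in $F$, so $\mu(F(a))>0$. The lemma follows from $-\ln\theta\le2\rho/D$. □

*Proof of Theorem 6.* Let $T_i=\max_{x\in P}s_i(x)$, and let $x^*$ be the centroid of $P$. It is classical that $x^*-\frac1n(x-x^*)\in P$ for every $x\in P$ (see [5]). Hence

$$s_i(x^*)\ge T_i/(n+1)\qquad\text{for all }i.\tag{5}$$

Fix $t\ge\gamma$ with $Q_t\ne\emptyset$, and put $M=t/(4n^2K)$. Then $M\ge8n^2\delta$. We separate the constraints according to their largest slack, and define

$$I=\{i\mid T_i\ge(n+1)M\},\qquad U=\{u\mid A_iu=0\ \ \forall i\notin I\},\qquad \Lambda_t=W(U\cap\mathbb Z^n).\tag{6}$$

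Let
$$P'=\{x\in P\cap(x^*+U)\mid s_i(x)\ge M\ \ \forall i\in I\}.$$

**Claim 1.** $Q_{t/2}\subseteq WP'$.

*Proof of Claim 1.* Let $x\in P$, and write $x^*-x=\sum_j\lambda_jg_j$ as in Lemma 9(a). Call $j$ *long* if $\lambda_j>(n+1)M$, and put
$$x'=x+\sum_j\min\{\lambda_j,(n+1)M\}\,g_j .$$
Each $s_i(x')$ lies between $s_i(x)$ and $s_i(x^*)$, so $x'\in P$. We check row by row that $x'\in P'$.

If $A_ig_j=0$ for all long $j$, then $s_i(x')=s_i(x^*)$. For $i\notin I$ this is what is required, and for $i\in I$ it gives $s_i(x')\ge M$ by (5).

Otherwise $|A_ig_j|\ge1$ for some long $j$, and so $|s_i(x')-s_i(x)|\ge(n+1)M$. Both slacks lie in $[0,T_i]$, hence $i\in I$. If $s_i(x')>s_i(x)$, then $s_i(x')\ge(n+1)M$. If $s_i(x')<s_i(x)$, then $s_i(x')\ge s_i(x^*)\ge M$.

Thus $x'\in P'$, and $\|Wx'-Wx\|_\infty\le n(n+1)MK\le t/2$. This shows that $Q\subseteq WP'+B(t/2)$. For $y\in Q_{t/2}$ we get $y+B(t/2)\subseteq WP'+B(t/2)$. Comparing support functions gives $y\in WP'$. □

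Since $Q_t\neq\emptyset$, the set $Q_{t/2}$ is full-dimensional. Claim 1 therefore implies $WU=\mathbb R^d$, and Lemma 9(c) gives $\det\Lambda_t\le\delta$. Now let $y,y'\in Q_t\cap\mathbb Z^d$ with $y'-y\in\Lambda_t$.

**Claim 2.** There are $p\in P_y$ and $h\in U\cap\mathbb Z^n$ such that $p+h\in P_{y'}$ and $\min\{s_i(p),s_i(p+h)\}\ge M/2$ for all $i\in I$.

*Proof of Claim 2.* By Claim 1 there are $p,p'\in P'$ with images $y$ and $y'$. Choose $h_0\in U\cap\mathbb Z^n$ with $Wh_0=y'-y$. Then $p'-p-h_0\in U\cap\ker W$. Write this vector as $\sum_j\lambda_jg_j$ according to Lemma 9(b). All $g_j$ lie in $U\cap\ker W$. Put
$$h=h_0+\sum_j\lfloor\lambda_j\rfloor g_j .$$
Then $Wh=y'-y$. The slacks of $p+h$ and $p'$ agree outside $I$, and on $I$ they differ by at most $n\delta\le M/2$. □

**Claim 3.** We have

$$\frac{N(y)}{V(y)}\le e^{\gamma/t}\,\frac{N(y')}{V(y')}.\tag{7}$$

*Proof of Claim 3.* We may assume that $N(y)>0$. Let $F=P_y$, $F'=P_{y'}$ and $S=F\cap(F'-h)$. With $a_i=\max\{A_ih,0\}$ and $a'_i=\max\{-A_ih,0\}$ we have
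$$S=F(a),\qquad S+h=F'(a').$$
Both $a$ and $a'$ vanish outside $I$. For $i\in I$,
$$s_i(p)-a_i=s_i(p+h)-a_i'=\min\{s_i(p),s_i(p+h)\}\ge M/2 .$$

Lemma 10 thus applies to $F$ with $D=M/2$. It shows that $S$ has positive volume and contains an integer point. Hence $F'$ contains an integer point, and Lemma 10 applies to $F'$ as well. The number
$$\frac{|S\cap\mathbb Z^n|}{\operatorname{vol}(S)}=\frac{|(S+h)\cap\mathbb Z^n|}{\operatorname{vol}(S+h)}$$
is therefore within a factor $\exp(4n^2\delta/M)$ of both $N(y)/V(y)$ and $N(y')/V(y')$. The claim follows because $8n^2\delta/M=\gamma/t$. □

It remains to choose one lattice for all depths. If $Q_\gamma=\emptyset$ there is nothing to prove. Otherwise let $t^*$ be the largest $t$ with $Q_t\ne\emptyset$, and put $\Lambda=\Lambda_{t^*}$. By (6), $\Lambda\subseteq\Lambda_t$ whenever $\gamma\le t\le t^*$.

In each coset of $\Lambda$ in $\mathbb Z^d$ that meets $Q_\gamma$, choose a point $y'$ of maximal depth, and let $\sigma$ equal $N(y')/V(y')$ on that coset. Put $\sigma=0$ on the other cosets. If $y\in Q_t$ with $t\ge\gamma$, then the point chosen in its coset also lies in $Q_t$. Applying (7) in both directions gives (2). □

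## 3 Proofs of Theorems 7 and 3

The first construction embeds a coin problem with two coins of size about $(n\omega)^d\Delta$. At least half of the variables are then used to amplify its rounding error.

*Proof of Theorem 7.* Put $r=\lfloor n/(2d+2)\rfloor\ge2$, $L=r\omega$ and $k=n-(d+1)r$. Then $k\ge n/2$ and $L\ge n\omega/(4d+4)$.

Take variables $x_1,\dots,x_{d+1},\xi_1,\dots,\xi_k$, and write
$$\alpha=x_1-(\Delta-1)x_{d+1},\qquad \beta=\Delta x_{d+1}-x_1 .$$
This substitution is unimodular, with inverse $x_1=\Delta\alpha+(\Delta-1)\beta$ and $x_{d+1}=\alpha+\beta$. Impose the constraints
$$\alpha\ge0,\qquad\beta\ge0,\qquad 0\le\xi_l\le\alpha\quad(l=1,\dots,k).$$
For each $x_i$ add $r-1$ further variables, constrained to equal $x_i$. This defines a cone $C\subset\mathbb R^n$. We let $P=C\cap[-b_0,b_0]^n$, where $b_0$ is chosen last.

The two rows $\alpha$ and $\beta$ form a matrix with sub-determinants at most $\Delta$. The whole constraint matrix arises from it by changing signs and appending copies of rows, unit rows and unit columns. These operations preserve the bound $\Delta$.

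Define the projection by
$$y_1=L(x_1+x_{d+1})-x_2,\qquad y_i=Lx_i-x_{i+1}\quad(2\le i\le d).$$
Each coefficient has absolute value at most $r\omega$. Distributing it over the $r$ equal variables gives an integer matrix $W$ with entries bounded by $\omega$.

The linear form $\varphi(y)=\sum_iL^{d-i}y_i$ telescopes:
$$\varphi(y)=L^d(x_1+x_{d+1})-x_{d+1}=a_1\alpha+a_2\beta,$$
where $a_1=L^d(\Delta+1)-1$ and $a_2=L^d\Delta-1$. These numbers are coprime, since $a_1-a_2=L^d$. They satisfy $a_1a_2\ge L^{2d}\Delta^2/2$.

Suppose that $y$, $\alpha$ and $\beta$ satisfy $a_1\alpha+a_2\beta=\varphi(y)$. The first $d-1$ equations of the projection determine $x_2,\dots,x_d$, and the last one then holds automatically. If $y$, $\alpha$ and $\beta$ are integral, so are all $x_i$. Hence $WC=\{y\mid\varphi(y)\ge0\}$, and the fiber of $C$ over $y$ is parametrized by
$$0\le\alpha\le\varphi(y)/a_1,\qquad 0\le\xi_l\le\alpha .$$
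The linear part of this parametrization does not depend on $y$.

For a positive integer $\tau$, let $y_\tau=(0,\dots,0,a_1\tau)$. The integer points of its fiber have $\alpha=\tau-ja_2$ and $\beta=ja_1$ with $j\in\mathbb Z_{\ge0}$. Their number is
$$N_\tau=\sum_{0\le j\le\tau/a_2}(\tau-ja_2+1)^k .$$
Up to a factor independent of $\tau$, the volume of the fiber is
$$V_\tau=\frac{\tau^{k+1}}{(k+1)a_2}=\int_0^\infty G(u)\,du,\qquad G(u)=\max\{\tau-ua_2,0\}^k .$$
By convergence of Riemann sums, $N_\tau/V_\tau\to1$ as $\tau\to\infty$. Since $G$ is convex, the trapezoidal rule gives
$$N_\tau\ge\sum_{j\ge0}G(j)\ge V_\tau+\tfrac12G(0).$$

The coefficients of $\varphi$ sum to at most $2L^{d-1}$. So $y_\tau+B(t)\subseteq WC$ for $t=a_1\tau/(2L^{d-1})$, and
$$\frac{N_\tau}{V_\tau}\ge1+\frac{(k+1)a_2}{2\tau}=1+\frac{(k+1)a_1a_2}{4L^{d-1}t}\ge1+\frac{nL^{d+1}\Delta^2}{16\,t}\ge1+\frac{2\gamma_0}t .$$

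Choose a multiple $\tau$ of $q$ with $t\ge\max\{q,\gamma_0\}$. Then $1+2\gamma_0/t>e^{\gamma_0/t}$. Hence some multiple $\tau'>\tau$ of $q$ satisfies $N_\tau/V_\tau\ge e^{\gamma_0/t}N_{\tau'}/V_{\tau'}$. Put $y=y_\tau$ and $y'=y_{\tau'}$. Finally, choose the integer $b_0$ so large that the box contains all fibers of $C$ over $y+B(t)$ and $y'+B(t)$. □

The polytopes in the next proof are, after reflecting some coordinates, those of two-rowed contingency tables. Counting such tables is $\#\mathrm P$-hard by Dyer, Kannan and Mount [9]. We need hardness on a subfamily in which every fiber is easy to count.

*Proof of Theorem 3(a).* Let $u_1,\dots,u_k$ be positive integers, and let $\tau$ be an integer with $0\le\tau\le\sum_iu_i$. Write $u(S)=\sum_{i\in S}u_i$. Counting the sets $S$ with $u(S)=\tau$ is $\#\mathrm P$-hard [15]. Put
$$M=1+\sum_iu_i,\qquad a_i=2^iM+u_i,\qquad a_i'=2^iM .$$
In each of the sequences $a$ and $a'$, every term exceeds the sum of the earlier ones. For $v\in\mathbb Z$, consider the polytope
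$$0\le x_i\le a_i-1,\qquad 0\le x_i'\le a_i'-1,\qquad \sum_ix_i-\sum_ix_i'=v,$$
with $W(x,x')=\sum_ix_i$. The matrix $\binom WA$ is totally unimodular. Let $Z_v$ be the number of integer points of this polytope.

We first implement the oracles. For $f\equiv1$, the summation oracle counts the terms of an arithmetic progression. Next, $N(y)=c_a(y)\,c_{a'}(y-v)$, where $c_a(y)$ counts the integer vectors with $0\le x_i<a_i$ and $\sum_ix_i=y$. For $y<0$ this number is zero. For $y\ge0$, let
$$p_0(X)=\binom{X+k-1}{k-1},\qquad G_j(y)=\sum_{\substack{S\subseteq\{1,\dots,j\}\\ a(S)\le y}}(-1)^{|S|}p_0(y-a(S)).$$
Inclusion–exclusion gives $c_a(y)=G_k(y)$.

The polynomials $p_j(X)=p_{j-1}(X)-p_{j-1}(X-a_j)$ have degree less than $k$ and coefficients of polynomial length. If $y\ge a_j$, then every $S\subseteq\{1,\dots,j-1\}$ satisfies $a(S)\le y$. Hence $G_0=p_0$ and
$$G_j(y)=\begin{cases}G_{j-1}(y)&\text{if }y<a_j,\\ p_{j-1}(y)-G_{j-1}(y-a_j)&\text{if }y\ge a_j.\end{cases}$$
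This recursion does not branch, so it computes $c_a(y)$ in polynomial time. The same applies to $c_{a'}$.

For hardness we use the identity of Laurent polynomials
$$(1-X)^k(1-X^{-1})^k\sum_vZ_vX^v=\prod_i(1-X^{a_i})(1-X^{-a_i'}).$$
Comparing the coefficients of $X^\tau$ gives
$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}Z_{\tau-j}=\sum_{a(S)-a'(T)=\tau}(-1)^{|S|+|T|}.$$
Since $|u(S)-\tau|<M$, the equation $a(S)-a'(T)=\tau$ holds exactly when $S=T$ and $u(S)=\tau$. So $2k+1$ of the values $Z_v$ determine the number of such sets $S$.

Finally, each $Z_v$ is an integer of polynomial length. It can be recovered from an approximation with $\log(1/\varepsilon)$ polynomially bounded. □

*Proof of Theorem 3(b).* Here $N(y)=y$ for $1\le y\le b_0$. Put $X_i=2^{10i}$, and let $L$ be maximal with $X_{2L+1}\le b_0$. Define $f_0(y)=X_i^{-2}$ if $X_i\le y<2X_i$ for some $i$ with $L<i\le2L$, and $f_0(y)=0$ otherwise. Then $Z(f_0)\le2L$.

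Suppose that on $f_0$ the algorithm makes at most $k$ summation calls, where $1\le k\le L/4$ and $(8k)^k\le X_{L+1}$. Each call sums over a finite arithmetic progression. Call a progression *sparse* if its difference exceeds $8k$. Let $D\le(8k)^k$ be the product of the differences of the other progressions.

At least $L/2$ of the intervals $[X_i,X_{i+1})$ with $L<i\le 2L$ contain no first or last term of any progression. On such an interval, each progression is either empty or a full residue class. For each of these $i$, choose a multiple $D_i$ of $D$ in $[100X_i,101X_i]$.

A sparse progression contains at most $X_i/(8k)+1\le X_i/(4k)$ of any $X_i$ consecutive integers. Hence, for at least $X_i/2$ integers $y\in[X_i,2X_i)$, neither $y$ nor $y+D_i$ lies in a sparse progression. Such points $y$ and $y+D_i$ belong to exactly the same progressions.

For all these $i$ and $y$, move the weight $f_0(y)$ to $y+D_i$. The resulting function $f$ produces the same oracle answers as $f_0$, but
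$$Z(f)\ge\frac L2\cdot50>4\,Z(f_0).$$
No output is within a factor $2$ of both values. The two conditions on $k$ allow $k$ of order $L/\log L$, and $L=\Theta(\log b_0)$. □

## 4 Applications to non-linear counting

In this section $d$ is fixed, and "polynomial" refers to the input length, $\Delta$, $\omega$ and $1/\varepsilon$. The boundary of $Q$ is treated as in [1], by slicing it into lower-dimensional problems. In the interior we combine (7) with a subdivision on which $V$ is almost constant.

**Lemma 11.** *One can compute in polynomial time a partition of $Q\cap\mathbb Z^d$ into sets $R_j\cap\Lambda_j$, with rational polytopes $R_j\subseteq Q$ and affine lattices $\Lambda_j\subseteq\mathbb Z^d$, such that $N(y)\le e^\varepsilon N(y')$ whenever $y$ and $y'$ lie in the same set.*

*Proof.* We use induction on $d$. The cases $d=0$ and $P=\emptyset$ are trivial.

Let $\mathcal C$ be the set of non-zero $c\in\mathbb Z^d$ with $\|c\|_\infty\le(d-1)!\,K^{d-1}$. It has polynomial size. For $c\in\mathcal C$, compute by linear programming the affine function
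$$\ell_c(y)=\max_{w\in Q}c^{\mathsf T}w-c^{\mathsf T}y .$$
Every edge of $Q$ is parallel to the image of an edge of $P$, and hence to an integer vector of $\ell_\infty$-norm at most $K$. The affine hull and the facets of $Q$ are cut out by hyperplanes spanned by such vectors and unit vectors. By Cramer's rule these hyperplanes have normals in $\mathcal C$. Thus, with $t=2\gamma/\varepsilon$,
$$Q=\{y\mid\ell_c(y)\ge0\ \ \forall c\in\mathcal C\},\qquad Q_t=\{y\mid\ell_c(y)\ge t\|c\|_1\ \ \forall c\in\mathcal C\}.$$

*The interior.* Suppose that $Q_t\ne\emptyset$, and put $\eta=\varepsilon/(2n)$. For each $c\in\mathcal C$, split the integer values of $c^{\mathsf T}y$ on $Q_t$ into consecutive blocks on which $\ell_c$ varies by a factor of at most $1+\eta$. Since $\ell_c\ge1$ on $Q_t$, polynomially many blocks suffice.

Separate consecutive blocks by hyperplanes $c^{\mathsf T}y=v+\frac12$ with $v\in\mathbb Z$. These contain no integer points. As $d$ is fixed, their arrangement has polynomially many cells, which can be listed in polynomial time. Intersect each closed full-dimensional cell with $Q_t$ and with each coset of $\Lambda_t$ in $\mathbb Z^d$. There are at most $\delta$ cosets, and by (6) they can be computed by linear programming and Hermite normal forms.

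Let $y$ and $y'$ lie in one of the resulting sets. Then $\ell_c(y)\le(1+\eta)\ell_c(y')$ for all $c$, so $w=y'+(y'-y)/\eta$ lies in $Q$. By convexity,
$$P_{y'}\supseteq\tfrac1{1+\eta}P_y+\tfrac\eta{1+\eta}P_w .$$
Hence $V(y)\le(1+\eta)^nV(y')\le e^{\varepsilon/2}V(y')$. Together with (7) this gives $N(y)\le e^\varepsilon N(y')$.

*The boundary.* Order the set $\mathcal C$. Classify the integer points $y$ of $Q\setminus Q_t$ by the first $c$ with $\ell_c(y)<t\|c\|_1$ and by the integer $v=c^{\mathsf T}y$. There are polynomially many classes.

Fix one class, say with $c_d\ne0$, and let $H=\{y\mid c^{\mathsf T}y=v\}$. Add the equation $c^{\mathsf T}Wx=v$ to $P$ and delete the last row of $W$. The new instance has sub-determinants at most $n\omega\|c\|_1\Delta$. Its counting function $N'$ satisfies
$$N(y)=N'(y_1,\dots,y_{d-1})\qquad\text{for all }y\in H\cap\mathbb Z^d .$$
By induction we obtain a partition for it, into sets $R'\cap\Lambda'$. The sets $\big(H\cap(R'\times\mathbb R)\big)\cap(\Lambda'\times\mathbb Z)$ then partition $Q\cap H\cap\mathbb Z^d$. To restrict them to the class, add the inequalities $\ell_{c'}(y)\ge t\|c'\|_1$ for all $c'$ preceding $c$.

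The recursion has depth $d$, so all parameters and the total work remain polynomial. □

*Proof of Theorem 2.* Compute the partition of Lemma 11. Using Lenstra's algorithm [14], discard its empty sets and find a point $y_j$ in each remaining one. Return
$$\sum_jN(y_j)\sum_{y\in R_j\cap\Lambda_j}f(y).$$
This takes two oracle calls per set. Since $f\ge0$, the result is within a factor $e^{\pm\varepsilon}$ of (1). □

For the instances of Theorem 3(b) and constant $\varepsilon$, the partition has $O(\log b_0)$ sets. That lower bound is therefore tight up to the factor $\log\log b_0$.

The algorithm only adds and multiplies non-negative oracle answers, so approximate oracles may be used. In fixed dimension, a polynomial of fixed degree can be summed over the lattice points of a polytope in polynomial time [8]. We conclude with the resulting oracle-free statement.

**Corollary 12.** *Let $d$ be fixed. Consider a class of instances with $P$ bounded, in which $\Delta$ and $\omega$ are polynomially bounded in the input length. Suppose that $N(y)$ has a fully polynomial-time approximation scheme on this class. Then so does $\sum_{x\in\mathcal F}f(Wx)$, for rational polynomials $f$ of fixed degree that are non-negative on $Q$.*

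By Theorem 3(a), the same statement for exact polynomial-time algorithms is false unless $\mathrm{FP}=\#\mathrm P$.
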